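# Limits of Optimization Guarantees for Unfolded ISTA and ADMM Networks: Exponential Width Is Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded networks such as LISTA and ADMM-CSNet are widely used for linear inverse problems. An existing analysis of their training, with smooth soft-thresholding and Gaussian initialization, concludes that the number of samples that gradient descent (GD) can fit grows with the network width, and gives a threshold proportional to the width. We show that the worst-case threshold is at most logarithmic. For every depth $L\ge2$, we construct $T$ training samples on which GD fails at widths as large as $e^{cT}$. The inputs are bounded, and the target norms are polynomial in $T$. The normalized tangent kernel at initialization has an inverse-polynomial smallest eigenvalue, and the last layer alone can fit the data exactly. Nevertheless, with probability tending to one, GD converges to a spurious local minimum and removes only a vanishing fraction of the initial loss. The result holds for LISTA with any threshold $\lambda>0$ and for ADMM-CSNet with $\lambda<\ln3$. Hence no refinement of the Hessian or PL$^*$ estimates can give a guarantee at polynomial width.

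## I. Introduction

Algorithm unfolding turns the iterations of a solver into the layers of a trainable network. Two standard examples for sparse recovery are LISTA [1] and ADMM-CSNet [2]. Their training problem is non-convex, and few guarantees are available for it [6].

Shah, Pradhan, Pu, Randhi, Rodrigues and Eldar [3] studied this problem using the PL$^*$ framework of Liu, Zhu and Belkin [4]. They bound the Hessian of an unfolded network of width $m$ and obtain the sample threshold

$$T=\tilde O\big(m(\lambda_0-\mu)^2/R^2\big).\tag{1}$$

Here $\lambda_0$ is the smallest eigenvalue of the tangent kernel at initialization, and $\mu$-PL$^*$ is required on a ball of radius $R$. For smooth networks with a scalar output, a width polynomial in $T$ and $1/\lambda_0$ is indeed sufficient [4], [5]. An unfolded network, however, has as many outputs as it has neurons in a layer. We prove that the polynomial guarantee does not carry over.

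The closest negative result is due to Boursier and Flammarion [7]. On three nearly collinear points, a two-layer ReLU network with small initialization aligns its neurons and converges to a spurious stationary point. Their argument relies on the non-smooth activation. Holzmüller and Steinwart [8] give another failure of two-layer ReLU training, and Munteanu et al. [9] prove polynomial width lower bounds for such networks. In the positive direction, Chen et al. [10] show that infinitely wide smooth networks on non-degenerate inputs keep linearly independent features at every finite step of feature learning. To our knowledge, no super-polynomial lower bound was known for unfolded networks with a well-conditioned initial kernel.

The contributions are as follows:

- We prove that exponential width is necessary at every fixed depth $L\ge2$. The result uses the activation, scaling and initialization of [3], and applies to every constant learning rate $\eta\le m$.
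- We identify the mechanism. GD first fits the linear part of the data, which aligns every neuron in every layer. The remaining residual then erases one input direction from the whole network.
- We prove the alignment for deep linear networks whose input enters every layer, and transfer it to each neuron of the nonlinear network for all later times.

The idea of opposing alignment with non-affine labels on a triple of points comes from [7]. We also use the balancedness identities of [11], a positivity property of wide linear networks suggested by the representation in [12], and a bookkeeping device modeled on tensor programs [13].

**Outline:** Section II formulates the problem. Section III reviews what the tangent kernel guarantees. Section IV gives the construction and the lower bound, and Section V concludes. The two longer proofs are in the Appendix.

**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a tuple $\theta$ of matrices and vectors, called its blocks, $|\theta|$ is the Euclidean norm of all entries. Lipschitz constants refer to this norm. The constants $c,C>0$ depend only on $L$ and $\lambda$ and may change between occurrences. Terms $o(1)$ vanish as $d\to\infty$, uniformly in $m$, $n$ and $\eta$.

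## II. Problem Formulation

### A. LISTA and ADMM-CSNet

The smooth soft-thresholding function is $\sigma(t)=\log(1+e^{t-\lambda})-\log(1+e^{-t-\lambda})$. Put $\phi(t)=t-\sigma(t)$. This function is odd, and

$$\phi'(t)=\frac{\sinh\lambda}{\cosh\lambda+\cosh t}.$$

All its derivatives are bounded, and $\phi'''(0)<0$. With $s=\sigma'(0)>0$, we have $s\le\sigma'\le1$.

We start both unfolded algorithms from zero vectors. Let $\tilde x^l$ be the argument of $\sigma$ in layer $l$. In ADMM-CSNet the two state vectors are then $z^l=\sigma(\tilde x^l)$ and $u^l=\phi(\tilde x^l)$. Thus both networks of [3] map $y\in\mathbb R^n$ to $f\in\mathbb R^m$ by

$$\tilde x^l=\frac{W_1^l}{\sqrt n}y+\frac{W_2^l}{\sqrt m}\psi(\tilde x^{l-1})+a\,\phi(\tilde x^{l-1}),\qquad f=\frac{\sigma(\tilde x^L)}{\sqrt m},\tag{2}$$

where $\tilde x^0=0$ and $\psi=\sigma-a\phi$. We have $a=0$ for LISTA and $a=1$ for ADMM-CSNet. Let

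$$r=\psi'(0)=1-(1+a)\tanh(\lambda/2).$$

### B. The Training Problem

The vector $w$ collects all weights and is initialized with independent $\mathcal N(0,1)$ entries. Given $T$ pairs $(y_t,x_t)$, the loss and the GD iteration are

$$\mathcal L(w)=\frac12\sum_{t=1}^T\|f(w;y_t)-x_t\|^2,\qquad w_{i+1}=w_i-\eta\nabla\mathcal L(w_i).$$

The tangent kernel is $K(w)=JJ^\top$, where $J$ is the Jacobian of all $mT$ outputs. We ask how large $m$ must be to ensure $\mathcal L(w_i)\to0$ whenever $K(w_0)$ is well conditioned.

## III. Revisiting PL$^*$-Based Optimization Guarantees

The loss satisfies $\mu$-PL$^*$ on a set if $\|\nabla\mathcal L\|^2\ge\mu\mathcal L$ there. This holds wherever $\lambda_{\min}(K)\ge\mu$ [3], [4].

**Lemma 1.** *Let $Y$ have columns $y_t$, and let $H$ have columns $\psi(\tilde x^{L-1}(y_t))$. For every $w$,*

$$\lambda_{\min}(K(w))\ge\frac{s^2}{m}\,\lambda_{\min}\Big(\frac{Y^\top Y}{n}+\frac{H^\top H}{m}\Big).$$

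*Proof.* Keep only the derivatives with respect to the last layer. The resulting kernel is block diagonal over the outputs. Each block is $m^{-1}\Sigma(Y^\top Y/n+H^\top H/m)\Sigma$, where $\Sigma$ is diagonal with entries $\sigma'\ge s$. ∎

For linearly independent inputs, PL$^*$ therefore holds everywhere, and gradient flow reaches zero loss at every width. Width can matter only for dependent inputs, which are unavoidable once $T>n$.

The factor $1/m$ in Lemma 1 cannot be removed. For bounded inputs, the gradient of one output has norm $O(m^{-1/2})$ at initialization with high probability, so $\lambda_0=O(1/m)$. The right side of (1) therefore does not actually increase with $m$, and our result does not contradict (1) as a conditional statement. The question is whether its intended conclusion can be recovered from a width polynomial in $T$, the target norms, and $1/(m\lambda_0)$.

## IV. Limits of the Optimization Guarantees

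### A. Assumptions

Fix $L\ge2$ and assume $r>0$. This always holds for LISTA. For ADMM-CSNet it means $\lambda<\ln3$, which includes the value $\lambda=1$ used in the experiments of [3].

Let $d$ be large and put $\zeta=d^{-C_0}$ and $\kappa=\frac32\zeta^{-3}$. The large constants $C_0$ and $\rho$ are fixed in the Appendix. Assume

$$n>d,\qquad d\mid m,\qquad d^3\zeta^{-20}\le m\le e^{cd},\qquad 0<\eta\le m.\tag{3}$$

Let $e_0,\dots,e_d\in\mathbb R^n$ be the unit-norm indicators of disjoint sets of size $\lfloor n/(d+1)\rfloor$. Partition $\{1,\dots,m\}$ into equal sets $I_1,\dots,I_d$, with unit-norm indicators $u_j$, and put $U=[u_1\cdots u_d]$. For $1\le j\le d$ and $k\in\{-1,0,1\}$, the training pair is

$$y_{jk}=\zeta\sqrt n\,(e_j+k\zeta e_0),\qquad x_{jk}=\frac{\zeta s}{r}\big(\rho-\kappa(3k^2-2)\big)u_j.\tag{4}$$

There are $T=3d$ samples. They satisfy $\|y_{jk}\|_\infty\le1$ and $\|x_{jk}\|\le d^C$, and each target is $(m/d)$-sparse. Within each triple, the target is concave along the shared direction $e_0$.

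### B. Tangent Kernel at Initialization

**Lemma 2.** *With probability $1-o(1)$, $H^\top H/m\succeq c\zeta^{10}I$ at initialization.*

*Proof.* Condition on all weights except $W_1^{L-1}$. The rows of $H$ are then independent, with

$$H_{it}=\psi(\zeta\,g_i^\top\bar y_t+z_{it}),\qquad \bar y_{jk}=e_j+k\zeta e_0,$$

where $g_i$ is standard Gaussian and the offsets $z_{it}$ are fixed. The norm bound for Gaussian matrices [15] gives $\sum_{i,t}z_{it}^2\le Cmd\zeta^2$ with probability $1-o(1)$. At least half of the rows thus have $\max_t|z_{it}|\le C\zeta\sqrt d=o(1)$.

Fix such a row and a unit vector $(\alpha_t)$, and put $F(g_i)=\sum_t\alpha_tH_{it}$. The third term of the Hermite expansion gives

$$\mathbb EF^2\ge\frac16\|\mathbb E\nabla^3F\|_F^2=\frac{\zeta^6}{6}\Big\|\sum_t\alpha_t\mu_t\bar y_t^{\otimes3}\Big\|_F^2,\qquad \mu_t=\psi'''(0)+o(1).$$

The coefficients of this tensor at $e_j\otimes e_j\otimes e_j$, $e_j\otimes e_j\otimes e_0$ and $e_j\otimes e_0\otimes e_0$ are $\zeta^p\sum_kk^p\alpha_{jk}\mu_{jk}$ for $p=0,1,2$. The matrix $(k^p)$ is invertible and $\psi'''(0)>0$, so $\mathbb EF^2\ge c\zeta^{10}$.

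The contribution of these rows to $H^\top H/m$ therefore has mean at least $c\zeta^{10}I$. Its expected squared Frobenius deviation is at most $CT^2/m=o(\zeta^{20})$. Chebyshev's inequality finishes the proof. ∎

### C. Expansion of the Loss

The loss depends on $w$ only through $\theta=(A,V,v)$, where

$$A_l=\frac{rW_2^l}{\sqrt m}+a\phi'(0)I\quad(l\ge2),\qquad V_l=\frac{rW_1^l[e_1\cdots e_d]}{\sqrt m},\qquad v_l=\frac{rW_1^le_0}{\sqrt m}.$$

Set $A_1=0$. For a scalar function $\chi$, write $\chi[p]=m^{-1/2}\chi(\sqrt m\,p,\zeta)$, applied entrywise. On sample $(j,k)$, put $p^l=r\tilde x^l/(\zeta\sqrt m)$ and $q_{jk}=rf/(\zeta s)$. Then (2) becomes

$$\begin{aligned}p^l&=(V_l)_j+k\zeta v_l+A_lp^{l-1}+\zeta^2\big(A_l\chi_1[p^{l-1}]+\chi_2[p^{l-1}]\big),\\ q_{jk}&=p^L+\zeta^2\chi_3[p^L],\end{aligned}\tag{5}$$

where $(\cdot)_j$ denotes column $j$. With all activations evaluated at $\zeta t/r$, the functions $\chi_i(t,\zeta)$ are defined by

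$$\zeta^3\chi_1=\psi-\zeta t,\qquad \zeta^3\chi_2=a\big(r\phi-\phi'(0)\psi\big),\qquad \zeta^3\chi_3=r\sigma/s-\zeta t.$$

By Taylor's formula they are smooth on $\mathbb R\times[0,1]$, and each derivative is polynomially bounded. Moreover, $\chi_i(t,0)=\beta_it^3/6$ with $\beta_1,\beta_3>0$.

Define the forward and backward signals of the linear part of (5) by

$$M_l=V_l+A_lM_{l-1},\qquad \nu_l=v_l+A_l\nu_{l-1},\qquad B_l=(A_L\cdots A_{l+1})^\top U.$$

Put $D_L=\beta_3U$ and $D_l=\beta_1B_l+\beta_2B_{l+1}$ for $l<L$. From now on, $R=M_L-\rho U$ denotes the linear residual. The *alignment* of neuron $i$ in layer $l$ is

$$c_{l,i}=m\,(D_lM_l^\top)_{ii}.$$

**Lemma 3.** *We have $\mathcal L=3(\zeta s/r)^2(\mathcal E+d\kappa^2)$, where*

$$\mathcal E=\mathcal E_0+\zeta Q+\zeta^2\mathcal H,\qquad \mathcal E_0=\frac12\|R\|_F^2,\qquad Q=\frac12\sum_{l,i}c_{l,i}\,\nu_{l,i}^2,$$

*and $\mathcal H$ is smooth at $\zeta=0$. GD on $\mathcal L$ is GD on $\mathcal E(\theta)$ with step $h=3s^2\zeta^2\eta/m\le3\zeta^2$.*

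*Proof.* Expanding the squares gives

$$\mathcal E=\frac16\sum_{j,k}\|q_{jk}-\rho u_j\|^2+\frac\kappa3\sum_j\langle u_j,\;q_{j,1}+q_{j,-1}-2q_{j,0}\rangle.\tag{6}$$

Replace $k\zeta$ in (5) by a free variable $\tau$. The output is $(M_L)_j+\tau\nu_L+\zeta^2N_j(\tau,\zeta)$, with $N_j$ smooth and

$$\langle u_j,N_j(\tau,0)\rangle=\frac m6\sum_{l,i}(D_l)_{ij}\big((M_l)_{ij}+\tau\nu_{l,i}\big)^3.$$

As Taylor expansions in $\zeta$, the first term of (6) is $\mathcal E_0+O(\zeta^2)$, and the last sum is $2\zeta^4Q+O(\zeta^5)$. The value of $h$ follows from the scaling $r/\sqrt m$ between $w$ and $\theta$. ∎

### D. Training Dynamics

Lemma 3 exhibits two time scales. The term $\mathcal E_0$ trains $(A,V)$ quickly and does not involve $v$. The term $\zeta Q$ acts slowly, and it contracts $v$ if all alignments are positive. We first show that the fast dynamics makes their average positive in every layer.

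We use two kinds of *symmetries*. The first is a permutation of $\{1,\dots,m\}$ that maps the sets $I_j$ onto one another. It acts on all neuron indices, and the induced permutation of $j$ acts on the columns of $V_l$. The second is the reflection $\iota:v\mapsto-v$. Both preserve $\mathcal E$ and the law of the initialization.

**Lemma 4.** *There are constants $\rho,C_1$ with the following property. For every $\delta>0$, there are a time $t_1$, independent of $d$, and an event $\Omega$ of probability $1-o(1)$ that is invariant under the symmetries. On $\Omega$, the flow $\dot\theta=-\nabla\mathcal E_0$ satisfies:*

1. *The norms $\|A_l\|,\|V_l\|,\|M_l\|,\|D_l\|$ and $|v|$ are at most $C_1-1$ on $[0,t_1]$.*
2. *At time $t_1$, $\|R\|\le\delta/2$, each $M_l^\top M_l$ is within $o(1)$ of a scalar matrix, and $\langle D_l,M_l\rangle\ge4d$ for every $l$.*

The average of $c_{l,i}$ over $i$ is $\langle D_l,M_l\rangle$. A positive average is not enough, since a single misaligned neuron could amplify the direction $e_0$. We show that each neuron is misaligned with probability only $e^{-\Omega(d)}$. This is the source of the exponential width.

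**Lemma 5.** *Under (3), with probability $1-o(1)$, all blocks of $\theta$ have norm at most $C$ throughout GD. The iterates converge to a point $\theta_\infty$ with $v=0$ and $\mathcal E(\theta_\infty)=0$, and $\mathcal E\ge0$ in a neighborhood of $\theta_\infty$.*

Both lemmas are proved in the Appendix.

### E. Lower Bound on the Width

**Theorem 1.** *Consider LISTA with $\lambda>0$, or ADMM-CSNet with $0<\lambda<\ln3$, at a fixed depth $L\ge2$. There are $c,C>0$ such that the following holds. Let $n>d$, let $m$ be a multiple of $d$ with $d^C\le m\le e^{cd}$, and fix any $\eta\in(0,m]$. On the $T=3d$ samples (4), with probability $1-o(1)$:*

1. *$m\,\lambda_{\min}(K(w_0))\ge d^{-C}$, and zero loss can be attained by changing only $W_2^L$.*
2. *GD converges to a local minimum of $\mathcal L$, and $\inf_i\mathcal L(w_i)\ge(1-o(1))\,\mathcal L(w_0)>0$.*

*Proof.* The eigenvalue bound follows from Lemmas 1 and 2. Since $H$ has rank $T$ and $\sigma$ is a bijection, a suitable $W_2^L$ fits any targets.

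Lemma 5 gives convergence to a local minimum. The activations are Lipschitz and vanish at zero, so the bound on the blocks gives $\|q_{jk}\|\le C$ at every iterate. By (6), $|\mathcal E|\le Cd\kappa=o(d\kappa^2)$ throughout training. Lemma 3 now gives the claim about the loss. ∎

Taking $m$ near $e^{cd}$ shows that $O(\log m)$ well-conditioned samples can defeat GD at width $m$. In particular, no width polynomial in $T$, $\max_t\|x_t\|$ and $1/(m\lambda_0)$ is sufficient.

**Comparison with scalar-output networks:** The guarantees in [4], [5] rest on the hidden features staying close to their initial values. If the hidden layers in our example are frozen, Lemmas 1 and 2 give PL$^*$ everywhere, and gradient flow reaches zero loss. The failure is thus caused by training the hidden layers. With $m$ outputs, their features change by a constant relative amount, even at exponential width.

## V. Conclusion

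We showed that the worst-case sample threshold for training smooth LISTA and ADMM-CSNet from Gaussian initialization is at most logarithmic in the width. The obstruction lies in the GD trajectory itself, so it applies to every method of analysis.

The example uses adversarial labels on collinear triples, and its constants are not optimized. It does not predict failure on random sparse recovery data. It shows that a polynomial guarantee for such data must use more than boundedness and the conditioning of the initial kernel. We leave open whether width $e^{CT}$ is always sufficient for well-conditioned data, and whether the theorem extends to stochastic GD or to ADMM-CSNet with $\lambda\ge\ln3$.

## Appendix

### Proof of Lemma 4

Besides the descent flow $\dot\theta=-\nabla\mathcal E_0$, we use the ascent flow of $\langle U,M_L\rangle$:

$$\dot V_l=B_l,\qquad \dot A_l=B_lM_{l-1}^\top.$$

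Direct differentiation shows that both flows conserve $A_{l+1}^\top A_{l+1}-A_lA_l^\top-V_lV_l^\top$. Hence, in spectral norm,

$$A_{l+1}^\top A_{l+1}=A_lA_l^\top+V_lV_l^\top+O(1).\tag{7}$$

*Step 1: Words stay scalar.* A *word* is a $d\times d$ product of the letters $A_l,V_l,U$ and their transposes. It factors into terms $Z^\top\Pi Z'$, where $Z,Z'\in\{U,V_1,\dots,V_L\}$ and $\Pi$ is a product of the $A_l$ and $A_l^\top$.

At initialization, $\mathbb E\Pi$ is scalar by orthogonal invariance. This scalar is nonnegative, because the entries of $\Pi$ are polynomials with nonnegative coefficients in independent centered Gaussians. By independence, $\mathbb EZ^\top\Pi Z'$ is also a nonnegative scalar matrix. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ [14] bounds the variance of each entry by $O(1/m)$.

Since $d^2/m\to0$, we can choose $k_d\to\infty$ so slowly that the following event $\Omega$ has probability $1-o(1)$: all blocks have norm at most $4$, and every such factor of length at most $k_d$ is within $1/k_d$ of its mean. This event is invariant under the symmetries.

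Suppose that either flow has bounded block norms on a bounded time interval. The $k$th derivative of a word of length $\ell$ is a combination of words of length at most $\ell+Ck$. Its coefficients have total size at most $2^\ell C^kk!$, and they are nonnegative for the ascent flow. On a short interval whose length does not depend on $\ell$, the Taylor remainder of order $k$ is therefore at most $C_\ell2^{-k}$.

Let first $d\to\infty$ and then $k\to\infty$, and repeat on finitely many such intervals. We conclude that every fixed word stays within $o(1)$ of a scalar matrix, and that the scalar is nonnegative for the ascent flow.

Below we suppress these $o(1)$ errors, since only finitely many words are used on bounded intervals. All constants $c,C$ in Steps 2–4 are independent of $\rho$ and $N_0$.

*Step 2: The first layer dominates the ascent.* Write $\overline Z=\operatorname{tr}Z/d$. Put $n_l=\overline{V_l^\top V_l}=\|V_l\|^2$ and $\alpha_l=\overline{M_l^\top M_l}$. Run the ascent until $\max_l\|V_l\|$ reaches a large constant $N_0$. This takes bounded time because $\dot V_L=U$, and all norms stay bounded by (7).

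Dropping nonnegative words gives $\dot n_l\ge0$ and, for $l\ge2$,

$$\dot\alpha_l\ge\alpha_{l-1}\dot n_1,\qquad \frac{d}{dt}\overline{V_l^\top A_lM_{l-1}}\ge\frac12\alpha_{l-1}\dot n_l.\tag{8}$$

Here we used $\dot n_l=2\overline{B_l^\top V_l}$ and $B_l^\top M_l=\sum_{k\le l}B_k^\top V_k$. Since $\alpha_l(0)\ge n_l(0)=r^2$, the first inequality gives $\alpha_l\ge cn_1^l$ by induction.

We claim that $\sqrt{n_l}\le C\log(2+n_1)$ for $l\ge2$. If this holds for the earlier layers, then (7) gives $\|A_lM_{l-1}\|\le Cn_1^{l/2}$. The second inequality in (8) yields

$$\int_0^tn_1^{l-1}\,dn_l\le C\sqrt{n_l(t)}\;n_1(t)^{l/2}.$$

Since $l/2\le l-1$, the quantity $\sqrt{n_l}$ increases by at most $C$ while $n_1$ doubles. This proves the claim. At the stopping time, therefore, $\|V_1\|=N_0$ and $\|V_l\|\le C\log N_0$ for $l\ge2$.

*Step 3: It continues to dominate under descent.* Put $N=\|V_1\|$. For a small constant $\varepsilon$, consider the region

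$$N\ge1/\varepsilon,\qquad \|V_l\|\le\varepsilon N\quad(l\ge2).\tag{9}$$

There $\|A_l\|\le CN$. Repeated use of (7) shows that $P=A_l\cdots A_2V_1$ satisfies $P^\top P=(V_1^\top V_1)^l+O(\varepsilon^2N^{2l})$. Also $M_l=P+O(\varepsilon N^l)$. Hence

$$N^l/2\le\|M_l\|\le2N^l.\tag{10}$$

The ascent leaves $(I-UU^\top)[V_L\ A_L]$ unchanged, so $\|(I-UU^\top)M_L\|\le CN_0^{L-1}$ at its stopping time. By (10) and Step 1, $\overline{U^\top M_L}\ge N_0^L/3$ at that time.

After rescaling time by $\rho$, the descent field differs from the ascent field by $O(1/\rho)$ on bounded sets. Choose $\rho$ large in terms of $N_0$. Grönwall's inequality in spectral norm shows that the descent enters (9) with $\|V_l\|\le C\log N_0$ for $l\ge2$ and

$$\Phi:=\rho-\|R\|_F/\sqrt d\ \ge\ N_0^L/4.$$

Within (9), the gradient with respect to $A_L$, together with (10) and Step 1, gives $\dot\Phi\ge cN^{2L-2}\|R\|_F/\sqrt d$. We also have $\Phi\le\|M_L\|\le2N^L$. Thus, for $l\ge2$,

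$$\frac{d}{dt}\sqrt{n_l}\le CN^{L-2}\frac{\|R\|_F}{\sqrt d}\le\frac{C\dot\Phi}{N^L}\le\frac{C\dot\Phi}{\Phi}.$$

It follows that $N\ge cN_0$ and $\|V_l\|\le C\log N$. For large $N_0$, these bounds prevent exit from (9). Moreover, $\Phi\ge0$ gives $\|M_L\|\le2\rho$, so $N\le C\rho^{1/L}$. The norms are therefore bounded independently of time, and Step 1 remains applicable on every bounded interval. This defines $C_1$.

*Step 4: Alignment.* The gradient with respect to $V_L$ is $R$, so $\|R(t)\|_F\le e^{-t}\|R(0)\|_F$. By Step 1, $\|R(t_1)\|\le\min(\delta/2,1)$ for a sufficiently large fixed $t_1$. At that time,

$$\overline{B_l^\top M_l}=\overline{U^\top M_L}-\sum_{k>l}\overline{B_k^\top V_k}\ge\rho-C\rho^{1-1/L},\qquad \big|\overline{B_{l+1}^\top M_l}\big|\le C\rho^{1-1/L}.$$

Hence $\langle D_l,M_l\rangle/d\ge\min(\beta_1,\beta_3)\rho-C\rho^{1-1/L}$, which exceeds $4$ for large $\rho$. ∎

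### Proof of Lemma 5

We replace $\nabla\mathcal E$ by a clipped field whose trajectories can be controlled deterministically on $\Omega$. Concentration then shows that the clipping never takes effect.

*Step 1: Clipping the remainder.* Call $\chi(t_1,\dots,t_k,\zeta)$ *admissible* if it is smooth for $\zeta\in[0,1]$ and each derivative is polynomially bounded in $t$. A *program* for the index $j$ is a finite list of vectors, each of one of these forms:

- one of $u_j$, $(V_l)_j$ or $v_l$;
- $A_lz$ or $A_l^\top z$, for an earlier vector $z$;
- $\chi[z_1,\dots,z_k]$, for earlier vectors and an admissible $\chi$.

The instructions do not depend on $d$, $m$ or $j$. By (5), each $q_{jk}$ is a program vector.

If $z(\zeta)$ is a program vector, so is $(z(\zeta)-z(0))/\zeta$. This follows by induction along the list. At an entrywise step, the difference quotient is an integral of first derivatives along a segment, and is again admissible.

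By (6), $\mathcal H$ is therefore a sum over $j$ of boundedly many inner products of program vectors. Backpropagation uses the same three kinds of instructions. Thus $\nabla\mathcal H$ is assembled from $O(d)$ program vectors and their outer products.

Work on the set where all blocks have norm at most $d$, and modify the program in order. Suppose that the earlier vectors have norms and Lipschitz constants at most $\Gamma'$. At an entrywise step, clip the entries of each argument to $\pm d\Gamma'/\sqrt m$. The new vector has norm and Lipschitz constant polynomial in $d\Gamma'$.

This gives a field $\tilde H$ whose norm and Lipschitz constant are at most some $\Gamma=d^C\ge d$, uniformly in $\zeta$. Put

$$\hat H(\theta)=\tfrac12\big(\tilde H(\theta)+\iota\tilde H(\iota\theta)\big).$$

This field commutes with all symmetries. Its $v$-component is odd in $v$, and so has norm at most $\Gamma|v|$. It equals $\nabla\mathcal H$ when no clip acts at $\theta$ or $\iota\theta$. We now fix $C_0$ so that $\zeta\Gamma\le d^{-2}$.

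*Step 2: Clipping $\nabla Q$.* Set $b=C_1+3$ and define

$$a_{L+1}=1,\qquad a_k=C_1+1+Lb^2C_1^2a_{k+1}^L,\qquad C_2=a_2+1,$$

$$\gamma=\frac{\zeta d}{4(1+C_2)^2},\qquad \epsilon(t)=e^{-\gamma t}+d^{-2},\qquad t_2=\frac d\gamma.$$

Then $\int_0^{t_2}\gamma\epsilon\,dt\le2$, and both $h$ and $\zeta^2\Gamma$ are $o(\gamma\epsilon(t))$. Let $\delta$ be a small constant, fixed in Step 3, and take $t_1$ from Lemma 4. Until Step 4, the constants $C$ do not depend on $\delta$.

Write $\nu=\mathcal Tv$. Since $v_l=\nu_l-A_l\nu_{l-1}$, we have $\|\mathcal T^{-1}\|\le1+\max_l\|A_l\|$. Put $\xi_{l,i}=c_{l,i}\nu_{l,i}$ and $S_l=\operatorname{diag}(m\nu_{l,i}^2)$. By the chain rule, $\nabla Q$ is the sum of three parts:

- (G1) the $v$-component $g=\mathcal T^\top\xi$, that is, $g_k=\sum_{l\ge k}(A_l\cdots A_{k+1})^\top\xi_l$;
- (G2) the $A_k$-components $g_k\nu_{k-1}^\top$;
- (G3) $\frac12\sum_l\big[(\partial M_l)^*(S_lD_l)+(\partial D_l)^*(S_lM_l)\big]$, where $\partial$ is the derivative in $(A,V)$ and $*$ is the adjoint.

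Obtain $\hat D_l,\hat M_l$ by projecting each row onto the ball of radius $b\sqrt{d/m}$. Obtain $\hat\nu$ by clipping each entry to $\pm\delta\epsilon(t)\sqrt{d/m}$. Let $\hat c_{l,i}=m(\hat D_l\hat M_l^\top)_{ii}$, replaced by its maximum with $d$ when $t\ge t_1$. Now make three changes:

- Replace $\xi_{l,i}$ by $d\nu_{l,i}+(\hat c_{l,i}-d)\hat\nu_{l,i}$.
- Multiply (G2) by $\min\{1,\,(2-\max_l\|M_l^\top\nu_l\|/\delta)_+\}$.
- Use $\hat\nu,\hat D,\hat M$ in the arguments $S_lD_l$ and $S_lM_l$ of (G3).

Call the resulting field $\hat G$. It commutes with the symmetries.

Suppose that all blocks have norm at most $C_2$. Then $\hat c_l$ is $C\sqrt{md}$-Lipschitz. Together with the entrywise bound on $\hat\nu$, this gives the following estimates.

(a) We have $|g|\le Cd|v|$, and $g$ is $Cd$-Lipschitz. For fixed $v$, it is $Cd(|v|+\epsilon)$-Lipschitz in $(A,V)$.

(b) Part (G2) is $Cd/\delta$-Lipschitz. On the set $|v|\le C\epsilon$, it is $Cd\epsilon/\delta$-Lipschitz.

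(c) The Lipschitz constant of (G3) and the spectral norms of its blocks are at most $Cd\delta\epsilon$.

(d) For $t\ge t_1$ we have $d\le\hat c_{l,i}\le b^2d$. Since clipping is monotone, for fixed $(A,V)$,

$$\zeta\langle g(v)-g(v'),v-v'\rangle\ge\zeta d\,|\mathcal T(v-v')|^2\ge4\gamma|v-v'|^2.$$

Run the iteration with step $h$ and field $\hat F=\nabla\mathcal E_0+\zeta\hat G+\zeta^2\hat H$. Assign time $ih$ to iterate $i$, and interpolate linearly to obtain $\theta(t)$. We may round $t_1$ to a multiple of $h$. The one-step estimates below also hold for partial steps, and a subscript $+$ denotes the next iterate.

*Step 3: Bounds along a trajectory.* Fix an initialization in $\Omega$. On $[0,t_1]$, Grönwall's inequality in spectral norm shows that $\theta(t)$ is within $o(1)$ of the flow in Lemma 4.

Continue up to $t_2$, stopping if a block norm reaches $C_2$ or if some $\|M_l(t)-M_l(t_1)\|$ reaches $\sqrt\delta$. By (a), (d) and the bound $\Gamma|v|$ from Step 1,

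$$|v_+|^2\le|v|^2-2h\zeta d|\nu|^2+o(1)\,h\zeta d|v|^2\le|v|^2-h\zeta d|\nu|^2.$$

Summing over the steps after $t_1$, we obtain

$$|v(t)|\le Ce^{-2\gamma t},\qquad \zeta d\sum h|\nu|^2\le C_1^2.\tag{11}$$

Part (G2) affects $M_l$ only through the products $g_k\nu_{k-1}^\top M_{k-1}$. Its cutoff bounds its contribution to $\dot M_l$ by $C\delta\gamma\epsilon$ in spectral norm. The same bound covers (G3), $\hat H$ and the discretization. With $P_l=A_L\cdots A_{l+1}$ and $M_0=0$, we get

$$\dot R=-\sum_lP_lP_l^\top R\,(I+M_{l-1}^\top M_{l-1})+O(\delta\gamma\epsilon).$$

Each $M_l^\top M_l$ is within $C\sqrt\delta$ of a nonnegative scalar matrix. The sum is therefore $ZR+O(\sqrt\delta\|R\|)$ for a symmetric $Z\succeq I$. For small $\delta$, the upper right derivative of $\|R\|$ is at most $-\|R\|/2+C\delta\gamma\epsilon$. Hence

$$\int_{t_1}^t\|R\|\le C\delta.\tag{12}$$

Consequently, each $M_l$ moves by at most $C\delta$ in spectral norm. So do $V_l$ and $A_l$, apart from the contribution of (G2). Fix $\delta$ so small that $C\delta<\sqrt\delta<1$.

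We bound the contribution of (G2) by downward induction on $k$. If $\|A_l\|\le a_l$ for all $l>k$, then $\|g_k\|\le La_{k+1}^Lb^2d|\nu|$. By (11), (G2) moves $A_k$ by at most $Lb^2C_1^2a_{k+1}^L$ in Frobenius norm. Thus $\|A_k\|\le a_k<C_2$, and neither stopping condition occurs.

The same decomposition shows that $D_l$ moves by at most $C\delta\sqrt d+C$ in Frobenius norm. After decreasing $\delta$, we have up to time $t_2$

$$\|D_l\|_F,\ \|M_l\|_F\le(C_1+1)\sqrt d,\qquad\text{and}\qquad \langle D_l,M_l\rangle\ge3d\ \text{ for }t\ge t_1.\tag{13}$$

*Step 4: Dependence on the initialization.* Let $\theta,\theta'$ be two trajectories started in $\Omega$, and put $\Delta=\theta-\theta'$. Linearize $R-R'$ at either endpoint. The error is a sum of products containing at least two blocks of $\Delta$, so its nuclear norm is at most $C|\Delta|^2$. Therefore

$$\langle\nabla\mathcal E_0(\theta)-\nabla\mathcal E_0(\theta'),\Delta\rangle\ge\|R-R'\|_F^2-C(\|R\|+\|R'\|)|\Delta|^2.$$

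The field $\hat F$ is $C$-Lipschitz, which controls $\Delta$ up to $t_1$. After $t_1$, (a) and (d) show that $v\mapsto v-h\zeta g$ contracts by the factor $1-2\gamma h$ for fixed $(A,V)$. Using (a)–(c) and (11) for the other terms gives

$$|\Delta_+|\le\big(1+Ch(\|R\|+\|R'\|+\gamma\epsilon)\big)|\Delta|,$$

$$|v_+-v'_+|\le(1-2\gamma h)|v-v'|+Ch\gamma\epsilon|\Delta|.$$

By (11) and (12), for all $t\le t_2$,

$$|\Delta(t)|\le C|\Delta(0)|,\qquad |\nu(t)-\nu'(t)|\le C\epsilon(t)|\Delta(0)|.\tag{14}$$

*Step 5: The clips are inactive up to $t_2$.* A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\Lambda x$ with probability at most $2e^{-x^2/2}$ [14]. A real Lipschitz function on $\Omega$ extends to the whole space with the same constant. Composing the extension with a symmetry does not change its mean.

The entries of $\theta(0)$ have variance $r^2/m$. Thus, for any fixed $\delta_1>0$, a function that is $\Lambda$-Lipschitz in $\theta(0)$ on $\Omega$ differs from its image under a given symmetry by at most

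$$\delta_1\Lambda\sqrt{d/m},$$

outside a subset of $\Omega$ of probability $4e^{-c'd}$. We apply this at time $t$, using (14) and a small $\delta_1$.

1. Consider an argument $z$ of a clip in the modified program, evaluated at $\theta$, at $\iota\theta$, or at $\theta^\circ=(A,V,0)$. Its entries within one set $I_j$ differ by at most $\Gamma'\sqrt{d/m}$. Since $\|z\|\le\Gamma'$, one of them has magnitude at most $\Gamma'\sqrt{d/m}$. All entries are therefore below half of the clipping level.
2. The symmetries act transitively on the rows of $D_l$ and $M_l$. The row norms of each matrix differ by at most $\sqrt{d/m}$, so by (13) they are at most $(b-1)\sqrt{d/m}$.
3. The numbers $m(\hat D_l\hat M_l^\top)_{ii}$ differ by at most $d$. By item 2 they equal $c_{l,i}$. By (13), $c_{l,i}\ge2d$ for $t\ge t_1$.
4. The entry $\nu_{l,i}$ changes sign under $\iota$ and is $C\epsilon(t)$-Lipschitz. Hence $|\nu_{l,i}|\le\frac12\delta\epsilon(t)\sqrt{d/m}$.
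5. The entries of $M_l^\top\nu_l$ also change sign under $\iota$. Hence $\|M_l^\top\nu_l\|\le d/\sqrt m=o(1)$.

Take a time grid of spacing at most $m^{-2}$ that contains $t_1$ and $t_2$. Since $t_2\le m$, a union bound costs at most $Cm^5e^{-c'd}$. This is $o(1)$ when the constant $c$ in (3) is small.

Between grid points, $\theta$ moves by at most $C\sqrt d\,m^{-2}$, which is negligible compared with the margins above. With probability $1-o(1)$, no clip acts on $[0,t_2]$, and the trajectory is that of GD.

*Step 6: Convergence.* Take $c\le1/2$ in (3). The margins in Step 5 then imply that no clip acts, at any time $t\ge t_2$, in the ball of radius $e^{-d/2}$ around $\theta(t_2)$. Consider times from $t_1$ until the first exit from this ball after $t_2$. Estimate (11) remains valid there.

Put $E=\mathcal E(\theta^\circ)$ and $G=\nabla\mathcal E(\theta^\circ)=\hat F(\theta^\circ)$. The $v$-component of $G$ vanishes by symmetry. When $v=0$, the three outputs in each triple coincide, so

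$$E=\frac12\sum_j\|q_{j0}-\rho u_j\|^2\ge0.$$

The derivative of $q_{j0}$ with respect to $(V_L)_j$ is diagonal with entries $\sigma'/s\ge1$. Its full derivative has norm at most $C$. Hence $2E\le|G|^2\le CdE$.

Since $\hat F$ is $C$-Lipschitz, we have $|\dot\theta+G|\le Ch|\dot\theta|+C|v|$, and so $|\dot\theta+G|\le|G|/4+C|v|$. It follows that

$$\dot E\le-\tfrac12|G|^2+C|v|^2\le-E+Ce^{-4\gamma t}.$$

Thus $E\le Cde^{-4\gamma t}$ and $|\dot\theta|\le Cde^{-2\gamma t}$. The distance travelled after $t_2$ is at most $Cde^{-2d}/\gamma<e^{-d/2}$. The trajectory never leaves the ball, so it coincides with GD for all time. It converges to an interior point $\theta_\infty$ with $v=0$ and $\mathcal E=0$.

Near $\theta_\infty$, (d) gives $\langle\nabla_v\mathcal E,v\rangle\ge(4\gamma-\zeta^2\Gamma)|v|^2\ge0$. Integrating from $\theta^\circ$ to $\theta$ yields $\mathcal E(\theta)\ge\mathcal E(\theta^\circ)\ge0$. ∎

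## References

[1] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *Proc. ICML*, 2010.

[2] Y. Yang, J. Sun, H. Li, and Z. Xu, "ADMM-CSNet: A deep learning approach for image compressive sensing," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 42, 2020.

[3] S. B. Shah, P. Pradhan, W. Pu, R. Randhi, M. R. D. Rodrigues, and Y. C. Eldar, "Optimization guarantees of unfolded ISTA and ADMM networks with smooth soft-thresholding," arXiv:2309.06195, 2023.

[4] C. Liu, L. Zhu, and M. Belkin, "Loss landscapes and optimization in over-parameterized non-linear systems and neural networks," *Appl. Comput. Harmon. Anal.*, vol. 59, 2022.

[5] S. Du, J. Lee, H. Li, L. Wang, and X. Zhai, "Gradient descent finds global minima of deep neural networks," *Proc. ICML*, 2019.

[6] N. Shlezinger, S. Segarra, Y. Zhang, D. Avrahami, Z. Davidov, T. Routtenberg, and Y. C. Eldar, "Deep unfolding: Recent developments, theory, and design guidelines," arXiv:2512.03768, 2025.

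[7] E. Boursier and N. Flammarion, "Early alignment in two-layer networks training is a two-edged sword," *J. Mach. Learn. Res.*, vol. 26, 2025.

[8] D. Holzmüller and I. Steinwart, "Training two-layer ReLU networks with gradient descent is inconsistent," *J. Mach. Learn. Res.*, vol. 23, 2022.

[9] A. Munteanu, S. Omlor, Z. Song, and D. P. Woodruff, "Bounding the width of neural networks via coupled initialization: A worst case analysis," arXiv:2206.12802, 2022.

[10] Z. Chen, G. Yang, Q. Zhao, and Q. Gu, "Global convergence and rich feature learning in $L$-layer infinite-width neural networks under $\mu$P parametrization," *Proc. ICML*, 2025.

[11] S. Arora, N. Cohen, and E. Hazan, "On the optimization of deep networks: Implicit acceleration by overparameterization," *Proc. ICML*, 2018.

[12] L. Chizat, M. Colombo, X. Fernández-Real, and A. Figalli, "Infinite-width limit of deep linear neural networks," *Comm. Pure Appl. Math.*, vol. 77, 2024.

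[13] G. Yang and E. J. Hu, "Feature learning in infinite-width neural networks," arXiv:2011.14522, 2020.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[15] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027, 2010.
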